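# THE PRECISION LIMITS OF BLOCK-WISE STEP RECOVERY IN INTERIOR POINT METHODS FOR CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterations of primal-dual interior point methods that recover the slack step block-wise, that is, from the linear feasibility equations. The iterates are stored with unit roundoff $u$, and the solution of the reduced system with unit roundoff $\varepsilon\ge u$. Suppose that the solve is backward stable after row scaling, and that the same computed infeasibility enters the solve and the recovery. For a unique, strictly complementary solution, we show that well-centered, nearly feasible iterates admit unit steps until the complementarity gap is of order $\varepsilon u$. For a short-step method we obtain the levels $\varepsilon^2$ when the solution is unique, and $\varepsilon$ when the solution set is bounded. Three problems with small integer data show that no linear solver can lower these levels. The first lower bound covers all well-centered runs near the solution whose steplengths and gap reduction factors are bounded below. The second covers such runs with nearly feasible iterates and unit steps that pass a scaled residual test. The third is a failure of that test at one iterate. In particular, in a single precision and for a unique solution, the sharp threshold is $u^2$ rather than $u$.

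**Key words.** primal-dual interior point methods, block-wise recovery, floating-point arithmetic, mixed precision, lower bounds.

## 1. Introduction

An Interior Point (IP) iteration usually eliminates the slack variables, solves a reduced system, and then recovers the slack step. The recovery may use the linearized complementarity equations (*element-wise*) or the feasibility equations (*block-wise*). The block-wise choice moves the whole error of the solver into the complementarity equations. It is therefore the natural one for feasible inexact methods [7].

Morini and Simoncini [12] showed that the two recoveries have different error bounds. For the element-wise step on nondegenerate problems they reobtain the result of S. Wright [17], which places no lower limit on the complementarity gap $\mu$. Their condition for the block-wise step contains a term of order $u/\mu$, and gives no information once $\mu$ falls to $u$. They prove no converse, and in their experiment the block-wise steplength is still $0.97$ at $\mu\approx10^{-26}$. This leaves open at what level block-wise recovery fails, and whether a better solver could prevent the failure.

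The classical analyses [6, 16, 17, 18] assume strict complementarity, and the one in [18], which allows nonunique multipliers, requires $\mu\gg u$. Neuenhofen and Bellavia [13] dispense with strict complementarity for a regularized method with two extra Newton steps per iteration. Low precision solves within IP methods are explored in [1, 2, 4]. We are not aware of a solver-independent lower bound for block-wise recovery, or of a guarantee for it when $\mu<u$.

We determine the thresholds up to problem-dependent constants, allowing the reduced step to be stored in a lower precision $\varepsilon$.

| Class | Solution set | Threshold $\phi$ | $\phi$ for $\varepsilon=u$ | Attained | Sharp |
|---|---|---|---|---|---|
| I | one strictly complementary point | $\varepsilon u$ | $u^2$ | Theorem 4.1 | Theorem 5.4 |
| II | one point | $\varepsilon^2$ | $u^2$ | Theorem 4.2 | Theorem 5.5 |
| III | nonempty and bounded | $\varepsilon$ | $u$ | Theorem 4.2 | Proposition 5.6 |

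The positive results are local and require the solver to satisfy Assumption 2.1. In classes II and III they concern short steps. The lower bounds hold for fixed example problems. They apply to whole runs in classes I and II, and to a single iterate in class III.

Values $\mu<u$ matter when strict complementarity fails, because the distance to the solution is then at least of order $\sqrt\mu$. Stopping at $\mu\approx u$ loses half of the digits, whereas $\mu\approx u^2$ gives full accuracy in class II.

The positive results use an idea familiar from iterative refinement and Newton's method [3, 15]: the error of the solver is proportional to the step. For Newton's method with a nonsingular Jacobian, the limiting accuracy is then independent of the precision of the solve, to first order. Theorem 5.5 shows that this independence fails for block-wise IP steps, even on a strictly convex problem. The lower bounds are arithmetical. They rest on how well a rational number can be approximated by a sum of two floating-point numbers.

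Section 2 fixes the iteration and the arithmetic. Section 3 estimates the computed step, and Section 4 proves that unit steps are accepted above the thresholds. Section 5 contains the lower bounds and a comparison with the experiment in [12]. Section 6 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, the vector of ones is $e$, and $V=\mathrm{diag}(v)$, $W=\mathrm{diag}(w)$. Constants $C\ge1$, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem and on the fixed parameters of the method. They never depend on $u$, $\varepsilon$ or the iterate. A quantity written $\Theta(\chi)$ is positive. The constant $C_0\geq 1$ depends on the problem only.

## 2. Preliminaries

Consider the problem
$$\min\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx-d=z,\quad x\ge0,\quad z\ge0,$$
with $H\in\mathbb R^{n\times n}$ symmetric positive semidefinite and $J\in\mathbb R^{m\times n}$, $m\ge0$. Let $y,s$ be the dual variables and set
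$$\nu=n+m,\quad v=(x,y),\quad w=(s,z),\quad q=(c,-d),\quad M=\begin{bmatrix}H&-J^T\\ J&0\end{bmatrix}.$$
Then $\zeta^TM\zeta\ge0$ for all $\zeta$, and the optimality conditions read
$$w=Mv+q,\qquad (v,w)\ge0,\qquad v^Tw=0.\tag{2.1}$$
The three nested classes of Section 1 refer to the solution set of (2.1). With them we associate, respectively,
$$(\omega,\phi)=(1,\varepsilon u),\qquad(\tfrac12,\varepsilon^2),\qquad(0,\varepsilon).$$

Let $\mu=v^Tw/\nu$ and $\xi=Mv+q-w$. For $\gamma\in(0,1)$ and $\beta>0$ we use the neighborhoods
$$\begin{aligned}
\mathcal N(\gamma,\beta)&=\{(v,w)>0:\ \gamma\mu\le v_iw_i\le\mu/\gamma\ \ \forall i,\ \ \|\xi\|\le\beta(\mu+u)\},\\
\mathcal N_2(\beta)&=\{(v,w)>0:\ \|VWe-\mu e\|\le\mu/4,\ \ \|\xi\|\le\beta u\}\subset\mathcal N(3/4,\beta).
\end{aligned}$$
The term $u$ accounts for the infeasibility caused by rounding the iterate.

Let $\mathbb F_u$ be the set of binary floating-point numbers with $p$ significant bits and unbounded exponent, where $u=2^{-p}$. Define $\mathbb F_\varepsilon\subset\mathbb F_u$ in the same way, with $u\le\varepsilon\le2^{-10}$. The data and the iterates have entries in $\mathbb F_u$. The symbol $\mathrm{fl}$ denotes evaluation with each operation rounded to nearest in $\mathbb F_u$. Besides the standard error bounds [9], we need three elementary facts.

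- **F1.** The spacing of $\mathbb F_u$ in $[2^k,2^{k+1}]$ is $2^{k+1}u$. Hence distinct $a,a'\in\mathbb F_u$ satisfy $|a-a'|\ge u|a|$.
- **F2.** A number $a\in\mathbb F_\varepsilon$ is an integer multiple of every power of two $h\le\varepsilon|a|$.
- **F3.** Rounding is monotone and fixes $\mathbb F_u$.

An iteration first evaluates the infeasibility,
$$t=\mathrm{fl}(\mathrm{fl}(Mv)+q),\qquad\hat\xi=\mathrm{fl}(t-w).\tag{2.2}$$
Given $\sigma\in(0,1)$, it then computes an approximate solution $\Delta v\in\mathbb F_\varepsilon^\nu$ of the reduced system,
$$A\Delta v=b+r,\qquad A=M+V^{-1}W,\qquad b=\sigma\mu V^{-1}e-w-\hat\xi.\tag{2.3}$$
Here $A$ and $b$ are exact expressions, so the errors made in forming them belong to the residual $r$. The block-wise recovery and the update with steplength $\alpha\in(0,1]$ are
$$\Delta w=\mathrm{fl}(\mathrm{fl}(M\Delta v)+\hat\xi),\tag{2.4}$$
$$v^+=\mathrm{fl}(v+\mathrm{fl}(\alpha\Delta v)),\qquad w^+=\mathrm{fl}(w+\mathrm{fl}(\alpha\Delta w)).\tag{2.5}$$
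The same vector $\hat\xi$ appears in (2.3) and (2.4).

We say that the step passes the *scaled residual test* with tolerance $\eta$ if
$$\|R\|\le\eta\mu,\qquad R=V\Delta w+W\Delta v+VWe-\sigma\mu e.\tag{2.6}$$
When (2.4) is exact we have $R=Vr$, and (2.6) is the SRE criterion of [12]. In all cases,
$$(v_i+\Delta v_i)(w_i+\Delta w_i)=\sigma\mu+R_i+\Delta v_i\Delta w_i.\tag{2.7}$$

The following hypothesis is used in Sections 3 and 4 only.

**ASSUMPTION 2.1.** *For a fixed $\kappa$, the residual in (2.3) satisfies*
$$\|Vr\|\le\kappa\varepsilon\,(\|\Delta v\|+\mu+\|\hat\xi\|).$$

The matrix $K=VA=VM+W$ is bounded on bounded sets of iterates. The assumption therefore holds when a normwise backward stable solver, such as Householder QR, is applied in precision $\varepsilon$ to $K\Delta v=Vb$. It also holds for a componentwise backward stable solver applied to $A\Delta v=b$, and for the correctly rounded solution. We do not claim it for partial pivoting applied to the unscaled matrix $A$.

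We shall use the following error bound.

**LEMMA 2.2** ([11, 14]). *Suppose that the set $\mathcal S$ of vectors $v$ solving (2.1) is nonempty. There is $C_0$ such that $\mathrm{dist}(v,\mathcal S)\le C_0\|\min(v,Mv+q)\|$ whenever $\|\min(v,Mv+q)\|\le1/C_0$.*

On $\mathcal N(\gamma,\beta)$ we have $\|\min(v,Mv+q)\|\le\sqrt{\nu\mu}+\|\xi\|$. Thus, in each class and for $\mu+u$ small enough, after enlarging $C_0$,
$$\mathrm{dist}(v,\mathcal S)=O(\sqrt\mu+u),\qquad\|(v,w)\|\le C_0,\qquad\|\hat\xi-\xi\|\le C_0u.\tag{2.8}$$
In particular, $\hat\xi$ and $Vb$ are $O(\mu+u)$.

## 3. Accuracy of the block-wise step

We first bound the exact solution of the reduced system. Throughout, $D=(V^{-1}W)^{1/2}$.

In classes I and II, let $(v^*,w^*)$ be the solution, and put $P=\{i:v_i^*=0\}$ and $Q=\{i:w_i^*=0\}$. If $\zeta_P=0$ and $(M\zeta)_Q=0$, then $(v^*+\tau\zeta,w^*+\tau M\zeta)$ solves (2.1) for small $\tau$, so $\zeta=0$. Hence
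$$\|\zeta\|\le C\,(\|\zeta_P\|+\|(M\zeta)_Q\|)\qquad\text{for all }\zeta.\tag{3.1}$$

**LEMMA 3.1.** *Let $(v,w)\in\mathcal N(\gamma,\beta)$ with $\mu+u$ small enough. Assume $\mu\ge u^2$ in class II and $\mu\ge u$ in class III. Then*
$$\|K^{-1}\|=O(\mu^{\omega-1}),\qquad\|A^{-1}b\|=O(\mu^\omega+u).$$
*In class I, moreover, $\|v-v^*\|=O(\mu+u)$.*

*Proof.* The symmetric part of $A$ is positive definite, so $A$ and $K$ are nonsingular. Centrality gives
$$D_{ii}^{-1}\le v_i/\sqrt{\gamma\mu},\qquad D_{ii}\le w_i/\sqrt{\gamma\mu}.\tag{3.2}$$
If $K\zeta=g$, then $D\zeta+D^{-1}M\zeta=(VW)^{-1/2}g$. The two terms on the left have a nonnegative inner product, so each has norm at most $\|g\|/\sqrt{\gamma\mu}$. Therefore
$$|\zeta_i|\le\frac{v_i\|g\|}{\gamma\mu},\qquad|(M\zeta)_i|\le\frac{w_i\|g\|}{\gamma\mu}.\tag{3.3}$$
In class III this gives $\|K^{-1}\|=O(1/\mu)$ and $A^{-1}b=K^{-1}Vb=O(1)$.

In the other classes put $\delta=\|v_P\|+\|w_Q\|$. In class II, (2.8) gives $\delta=O(\sqrt\mu)$. In class I the entries of $w_P$ and $v_Q$ are bounded away from zero, so $\delta=O(\mu)$. In both cases, (3.1) and (3.3) yield $\|K^{-1}\|=O(\delta/\mu)=O(\mu^{\omega-1})$.

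In class I it follows that $A^{-1}b=K^{-1}Vb=O(\mu+u)$. The last claim is (3.1) for $\zeta=v-v^*$, since then $\zeta_P=v_P$ and $(M\zeta)_Q=(w+\xi)_Q$.

In class II, write
$$A^{-1}b=K^{-1}(\sigma\mu e-VWe)-A^{-1}\hat\xi.$$
The first term is $O(\sqrt\mu)$, so it suffices to show $\|A^{-1}\|=O(1)$. If $A\zeta=g$, then $\|D\zeta\|^2\le\|\zeta\|\|g\|$ and $M\zeta=g-D^2\zeta$. By (3.2), $D_{ii}^{-1}=O(1)$ on $P$ and $D_{ii}=O(1)$ on $Q$. Thus (3.1) gives
$$\|\zeta\|\le C\big(\|g\|+\sqrt{\|\zeta\|\|g\|}\big),$$
whence $\|\zeta\|=O(\|g\|)$. □

The error $\hat\xi-\xi$ has order $u$, but it does not enter $R$. This is what allows the analysis to continue below $\mu=u$.

**PROPOSITION 3.2.** *Let Assumption 2.1 hold. There is $C$ with the following property. Let $(v,w)\in\mathcal N(\gamma,\beta)$ and $\mu+\varepsilon\le1/C$. In classes II and III, let also $\mu\ge C\phi$. Then*
$$\|(\Delta v,\Delta w)\|=O(\mu^\omega+u),\qquad\|R\|=O\big(\varepsilon(\mu^\omega+u)\big).\tag{3.4}$$

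*Proof.* By Lemma 3.1, $\varepsilon\|K^{-1}\|$ is $O(\varepsilon)$, $O(\varepsilon/\sqrt\mu)$ and $O(\varepsilon/\mu)$ in the three classes. Hence $\kappa\varepsilon\|K^{-1}\|\le1/2$ for large $C$. From $\Delta v=A^{-1}b+K^{-1}Vr$ we get
$$\|\Delta v\|\le O(\mu^\omega+u)+\tfrac12(\|\Delta v\|+\mu+\|\hat\xi\|),$$
which bounds $\Delta v$. The rounding errors in (2.4) satisfy
$$\Delta w=M\Delta v+\hat\xi+f,\qquad\|f\|\le C_0u(\|\Delta v\|+\|\hat\xi\|),\tag{3.5}$$
which bounds $\Delta w$. Substituting (3.5) and (2.3) into (2.6) gives $R=V(r+f)$, and the second estimate follows. □

The relative residual $\|R\|/\mu$ is therefore $O(\psi)$, where
$$\psi=\varepsilon(\mu^\omega+u)/\mu.$$
In class I, $\psi=\varepsilon+\varepsilon u/\mu$. In class II, $\psi\le2\varepsilon/\sqrt\mu$, and in class III, $\psi\le2\varepsilon/\mu$. In every class, $\psi$ can be made arbitrarily small by requiring, with $C$ large,
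$$\mu+\varepsilon\le1/C,\qquad\mu\ge C\phi.\tag{3.6}$$

## 4. Acceptance of unit steps

By (3.5), the infeasibility after a unit step equals $\xi-\hat\xi-f$, plus the effect of rounding in (2.5). Hence there is $\beta_0$, depending on the problem only, such that
$$\|\xi^+\|\le\beta_0u\quad\text{whenever (2.8) holds, }\|\hat\xi\|\le1\text{ and }\|(\Delta v,\Delta w)\|\le C_0.\tag{4.1}$$
We begin with long steps.

**THEOREM 4.1.** *Consider a problem of class I and let Assumption 2.1 hold. Fix $\gamma\in(0,1)$, $\beta\ge\beta_0$, $[\sigma_{\min},\sigma_{\max}]\subset(0,1)$ and*
$$0<\eta\le\tfrac14\min\{\sigma_{\min}(1-\gamma),\,1-\sigma_{\max}\}.$$
*There is $C$ such that the following holds for every $\sigma\in[\sigma_{\min},\sigma_{\max}]$. If $(v,w)\in\mathcal N(\gamma,\beta)$, $\mu+\varepsilon\le1/C$ and $\mu\ge C\varepsilon u$, then the step passes (2.6), and with $\alpha=1$,*
$$(v^+,w^+)\in\mathcal N(\gamma,\beta),\qquad|\mu^+-\sigma\mu|\le2\eta\mu.$$

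*Proof.* Proposition 3.2 gives (2.6) and $(\Delta v,\Delta w)=O(\mu+u)$. For $i\in Q$, the entry $v_i$ is bounded away from zero and $w_i=O(\mu)$. Hence
$$v_i\Delta w_i=\sigma\mu-v_iw_i-w_i\Delta v_i+R_i=O(\mu).$$
Thus $\Delta v_i\Delta w_i=O(\mu(\mu+u))$ and $v_i+\Delta v_i>0$. For $i\in P$ the same holds with $v$ and $w$ exchanged.

By (2.7), for large $C$ all the new products lie in $[(\sigma-2\eta)\mu,(\sigma+2\eta)\mu]$, also after rounding. One factor in each product is positive, so both are. The choice of $\eta$ gives $(\sigma-2\eta)/(\sigma+2\eta)\ge\gamma$, which proves centrality. Finally, (4.1) bounds $\xi^+$. □

Outside class I the products $\Delta v_i\Delta w_i$ need not be negligible. We control them by the classical short-step argument [10]; see [7] for its inexact version.

**THEOREM 4.2.** *Consider a problem of class I, II or III and let Assumption 2.1 hold. Fix $\beta\ge\beta_0$, $0<\eta\le1/100$ and $\sigma=1-1/(4\sqrt\nu)$. There is $C$ such that, if $(v,w)\in\mathcal N_2(\beta)$ satisfies (3.6), then the step passes (2.6), and with $\alpha=1$,*
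$$(v^+,w^+)\in\mathcal N_2(\beta),\qquad\tfrac58\mu\le\mu^+\le\Big(1-\frac1{8\sqrt\nu}\Big)\mu.$$

*Proof.* Again (2.6) follows from Proposition 3.2. Put $a=D\Delta v$ and $a'=D^{-1}\Delta w$, so that
$$a+a'=(VW)^{-1/2}(\sigma\mu e-VWe+R).$$
Since $VWe-\mu e$ is orthogonal to $e$, we have $\|\sigma\mu e-VWe\|^2\le\mu^2/8$. Therefore
$$\|a+a'\|^2\le\tfrac43\big(8^{-1/2}+0.01\big)^2\mu\le0.18\mu.$$
On $\mathcal N_2(\beta)$ we have $\hat\xi+f=O(u)$. By (3.4) and (3.5), for large $C$,
$$a^Ta'=\Delta v^TM\Delta v+\Delta v^T(\hat\xi+f)\ge-O(\psi\mu)\ge-0.01\mu.$$
Hence $\|a\|^2+\|a'\|^2\le0.2\mu$.

It follows that $|\Delta v_i|/v_i=|a_i|/\sqrt{v_iw_i}<1$, and likewise $|\Delta w_i|<w_i$. The new iterate is thus positive, and (4.1) applies. Also $\sum_i|\Delta v_i\Delta w_i|\le0.1\mu$, so (2.7) gives
$$\|V^+W^+e-\sigma\mu e\|\le0.11\mu+O(u\mu)\le\mu/8.$$
Consequently $|\mu^+-\sigma\mu|\le\mu/(8\sqrt\nu)$, which proves the bounds on $\mu^+$. Finally, $\|V^+W^+e-\mu^+e\|\le\mu/8\le\mu^+/5$. □

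**Remark 1.** Both theorems can be applied repeatedly, and $\mu$ decreases geometrically until $\mu<C\phi$. At that point $\|v-v^*\|=O(u)$ in class I, by Lemma 3.1, and $\|v-v^*\|=O(\varepsilon)$ in class II, by (2.8). For $\varepsilon=u$, a unique solution is thus computed to accuracy $O(u)$ without strict complementarity.

## 5. Lower bounds for arbitrary solvers

We now drop Assumption 2.1 and let $\Delta v$ be any vector in $\mathbb F_\varepsilon^\nu$.

If the infeasibility and the recovery were computed exactly, we would have $w+\Delta w=M(v+\Delta v)+q$. The new slack would then measure how well the unevaluated sum $v+\Delta v$, a double-length number in the sense of Dekker [5], approximates the solution. This is limited by the following estimate.

**LEMMA 5.1.** *Let $a$ be a rational number with reduced denominator $2^lN$, where $N>1$ is odd. Let $h\le2^{-l}$ be a power of two and let $x$ be an integer multiple of $h$. Then every $\Delta\in\mathbb F_\varepsilon$ satisfies*
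$$|a-x-\Delta|\ge\frac{\min\{h,\varepsilon|a-x|\}}N\ge\frac{\varepsilon h}{N^2}.$$

*Proof.* For each power of two $h'\le h$, the number $(a-x)/h'$ has reduced denominator $N$. So $a-x$ is at distance at least $h'/N$ from every multiple of $h'$. In particular $|a-x|\ge h/N$.

The two neighbors of $a-x$ in $\mathbb F_\varepsilon$ are multiples of the local spacing $h''\ge\varepsilon|a-x|$. Taking $h'=\min\{h,h''\}$ completes the proof. □

Our first consequence is that exact inner products cannot remove the threshold in class I, unless the solution has a finite binary expansion.

**PROPOSITION 5.2.** *Consider a problem of class I in which some $v_i^*$ is not a dyadic rational. There is $C$ such that the following holds. Let $u\le1/C$, $v\in\mathbb F_u^\nu$, $\|v-v^*\|\le1/C$ and $\Delta v\in\mathbb F_\varepsilon^\nu$. If $v'=v+\Delta v$ and $w'=Mv'+q$ are nonnegative, then $v'^Tw'\ge\varepsilon u/C$.*

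*Proof.* From $(v'-v^*)^T(w'-w^*)\ge0$ we get $v'^Tw^*+w'^Tv^*\le v'^Tw'$. Strict complementarity and (3.1) then give $\|v'-v^*\|=O(v'^Tw')$.

By (3.1), $v^*$ is the unique solution of a rational linear system, so it is rational. For large $C$ we have $v_i\ge v_i^*/2>0$, and by F2, $v_i$ is a multiple of a power of two $h=\Theta(u)$. Lemma 5.1 gives $|v_i'-v_i^*|\ge\varepsilon h/N^2$. □

### 5.1. The threshold $\varepsilon u$

Proposition 5.2 does not cover the actual iteration, where a fortunate rounding in (2.2) or (2.4) can hide the discrepancy. The following data exclude this at every pair of precisions:
$$H_0=\mathrm{blkdiag}(T,7,7,7),\qquad T=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad c_0=-(6,5,57,58,59).\tag{5.1}$$
With $m=0$ they define a problem of class I, whose solution is
$$x^*=\big(\tfrac{17}3,\tfrac{16}3,\tfrac{57}7,\tfrac{58}7,\tfrac{59}7\big),\qquad s^*=0.$$
We say that a problem *contains* (5.1) if $M=\mathrm{blkdiag}(H_0,M')$ and $q=(c_0,q')$, with $M'$ possibly empty. Further variables, and constraints on them, are thus allowed.

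The three scalar blocks exploit the fact that an equation $\mathrm{fl}(ax)=a'$ may have no floating-point solution. This phenomenon is studied for $a'=1$ in [8].

**LEMMA 5.3.** *Let the problem contain (5.1). There is $j\in\{3,4,5\}$, depending on $u$ only, with the following property. If $|x_i-x_i^*|\le1/8$ and $0<s_i\le\varepsilon u/8$ for $i\le5$, then for every $\Delta v\in\mathbb F_\varepsilon^\nu$ the step (2.4) satisfies*
$$\Delta s_j=0\qquad\text{or}\qquad\max_{i\le5}|\Delta s_i|\ge\varepsilon u/2.$$

*Proof.* The numbers $57,58,59$ are congruent to $1,2,3$ modulo $7$. Multiplication by $2^{p-4}$ permutes the three pairs $\pm1,\pm2,\pm3$ of residues. Hence one of these numbers, say $a$, satisfies $2^{p-4}a\equiv\pm3\pmod7$. Let $j$ be its index.

*Case $\varepsilon<64u$.* Since $x_j\in[8,16)$, it is a multiple of $16u=2^{4-p}$. Therefore $|7x_j-a|\ge48u$. The spacing of $\mathbb F_u$ around $a$ is $64u$, so $\mathrm{fl}(7x_j)\ne a$ and $|t_j|\ge64u$.

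By F1, every other element of $\mathbb F_u$ is at distance at least $64u^2$ from $t_j$. As $s_j<8u^2$, we get $\hat\xi_j=t_j$. For the same reason, $\mathrm{fl}(7\Delta x_j)+t_j$ is either zero or at least $64u^2$ in magnitude. By F3 the same is true of $\Delta s_j$, and $64u^2>\varepsilon u$.

*Case $\varepsilon\ge64u$.* Restrict all vectors to their first two entries. The numbers $x_1$, $x_2$, $2x_1-x_2$ and $2x_2-x_1$ are multiples of $8u$ in $[4,8)$. Hence $t=T(x-x^*)$ is computed exactly. Put
$$\delta=\|x-x^*\|_\infty,\qquad\ell=\tfrac13\min\{8u,\varepsilon\delta\},\qquad\lambda=T(x+\Delta x-x^*).$$
Since $\|T^{-1}\|_\infty=1$, Lemma 5.1 with $h=8u$ and $N=3$ gives
$$\|\lambda\|_\infty\ge\ell\ge\tfrac89\varepsilon u.$$
From $\delta\le1/8$ and $\varepsilon\ge64u$ we also have $\ell\ge64u\delta/3$. Thus $2u\|t\|_\infty\le6u\delta\le9\ell/32$.

Each entry of $T\Delta x=\lambda-t$ incurs one rounding, so
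$$\Delta s_i=(1+\delta_3)\big[(\lambda_i-t_i)(1+\delta_1)+(t_i-s_i)(1+\delta_2)\big],\qquad|\delta_1|,|\delta_2|,|\delta_3|\le u.$$
At an index where $|\lambda_i|$ is largest, we obtain
$$|\Delta s_i|\ge(1-u)\Big[\Big(\frac{23}{32}-u\Big)\frac89-\frac{1+u}8\Big]\varepsilon u\ge\frac{\varepsilon u}2.\qquad□$$

**THEOREM 5.4.** *Let the problem contain (5.1) and let $\gamma,\theta\in(0,1)$. Consider a run of (2.2), (2.4), (2.5) with arbitrary directions $\Delta v^k\in\mathbb F_\varepsilon^\nu$ and steplengths $\alpha_k\in(0,1]$. Suppose that $\mu_0\ge\varepsilon u$, that the iterates are positive, and that throughout the run*
$$|x_i^k-x_i^*|\le\tfrac18,\quad\gamma\mu_k\le x_i^ks_i^k\le\mu_k/\gamma\quad(i\le5),\qquad\theta\mu_k\le\mu_{k+1}\le\mu_k.$$
*Then, for every $k\ge1$,*
$$\mu_k\ \ge\ \frac{\theta\gamma^3}4\,\varepsilon u\,\min_{l<k}\alpha_l.$$

*Proof.* For $i\le5$ we have $x_i^l\in[5,9]$, and therefore
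$$\gamma\mu_l/9\le s_i^l\le\mu_l/(5\gamma).\tag{5.2}$$
Let $\bar\alpha=\min_{l<k}\alpha_l$ and $\tau=\gamma\bar\alpha\varepsilon u/2$. If $\mu_k>\tau$, the claim holds. Otherwise let $k_0\ge1$ be the first index with $\mu_{k_0}\le\tau$, so that $\mu_{k_0}>\theta\tau$.

For $k_0\le l<k$, (5.2) gives $s_i^l\le\varepsilon u/10$, and Lemma 5.3 applies. Suppose that $|\Delta s_i^l|\ge\varepsilon u/2$ for some $i\le5$. Then
$$\alpha_l|\Delta s_i^l|\ge\mu_l/\gamma\ge5s_i^l.$$
Depending on the sign of $\Delta s_i^l$, either $s_i^{l+1}<0$ or $s_i^{l+1}\ge(1-u)^2\mu_l/\gamma$. Both contradict (5.2) at iteration $l+1$.

Hence $\Delta s_j^l=0$ for all these $l$, and $s_j^k=s_j^{k_0}$. Using (5.2) twice,
$$\mu_k\ge5\gamma s_j^{k_0}\ge\tfrac59\gamma^2\mu_{k_0}>\tfrac5{18}\theta\gamma^3\bar\alpha\,\varepsilon u.\qquad□$$

**Remark 2.** The runs of Theorem 4.1 that start close enough to the solution satisfy these hypotheses, so its threshold is sharp. More generally, a run as in Theorem 5.4 can reach a gap $\mu\ll\varepsilon u$ only after a steplength $O(\mu/(\varepsilon u))$.

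Steplengths of this order do preserve positivity under Assumption 2.1. Indeed, Proposition 3.2 has no lower limit on $\mu$ in class I. The identity in the proof of Theorem 4.1 then shows that $|\Delta v_i|/v_i$ and $|\Delta w_i|/w_i$ are $O(1+\varepsilon u/\mu)$.

### 5.2. The threshold $\varepsilon^2$

We append two variables to (5.1):
$$H=\mathrm{blkdiag}\Big(H_0,\begin{bmatrix}1&1\\1&2\end{bmatrix}\Big),\qquad c=(c_0,-3,-3),\qquad m=0.\tag{5.3}$$
This problem is strictly convex and of class II, with $x_6^*=3$ and $x_7^*=s_6^*=s_7^*=0$. The steps in $x_6$ and $x_7$ will have order $\sqrt\mu$, while their sum has to be resolved to order $\mu$.

**THEOREM 5.5.** *Consider problem (5.3). Fix $\gamma,\theta,\rho,\sigma\in(0,1)$ and $\beta,\eta>0$ with $\rho(\sigma+\eta)<\sigma-\eta$. There is $C$ such that the following holds for all $u\le\varepsilon\le1/C$. Take a run of (2.2), (2.4), (2.5) with unit steplengths and directions $\Delta v^k\in\mathbb F_\varepsilon^7$ that pass (2.6). Suppose that the iterates lie in $\mathcal N(\gamma,\beta)$ and that*
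$$\varepsilon^2\le\mu_0\le1/C,\qquad\theta\mu_k\le\mu_{k+1}\le\rho\mu_k.$$
*Then every iterate satisfies $\mu_k\ge\varepsilon^2/C$, and hence $\|(x^k,s^k)-(x^*,s^*)\|\ge\varepsilon\sqrt{\gamma/C}$.*

*Proof.* The last inequality follows from $x_7s_7\ge\gamma\mu$.

Suppose that no $C$ has the stated property. Then there is a sequence of runs, with last indices $L$, along which $\varepsilon\to0$, $\mu_0\to0$ and $\mu:=\mu_L=o(\varepsilon^2)$. Asymptotic notation refers to this sequence. Since $\mu\ge\theta^L\varepsilon^2$, eventually $L\ge3$, and the last four iterates have gaps $\Theta(\mu)$.

By (2.8), Theorem 5.4 eventually applies and gives $\varepsilon u=O(\mu)$. Thus $u=o(\varepsilon)$ and
$$u^2=o(\mu).\tag{5.4}$$

*Sizes of the iterates and steps.* At the last four iterates $x_6\to3$, so $s_6=\Theta(\mu)$. The bound on $\xi$ gives
$$x_6+x_7-3=O(\mu+u),\qquad s_7=x_7+O(\mu+u).$$
Now $\mu+u=o(\sqrt\mu)$ and $x_7s_7=\Theta(\mu)$, so $x_7$ and $s_7$ are $\Theta(\sqrt\mu)$. Put $\chi=\Delta x_6+\Delta x_7$. Subtracting consecutive iterates and allowing for the rounding in (2.5), we find for the last three steps
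$$\Delta x_7=O(\sqrt\mu),\quad\chi=O(\mu+u),\quad\Delta s_6=O(\mu),\quad\Delta s_7=\Delta x_7+o(\sqrt\mu).$$
In particular, $\Delta x_i\Delta s_i\ge-o(\mu)$ for $i=6,7$. By (2.6) and (2.7),
$$x_i^ks_i^k\ge(\sigma-\eta)\mu_{k-1}-o(\mu),\qquad i=6,7,\quad k=L-2,\,L-1.$$
Applying (2.6) to these last two steps gives
$$x_i\Delta s_i+s_i\Delta x_i\le\Big(\sigma+\eta-\frac{\sigma-\eta}\rho\Big)\mu_k+o(\mu),\qquad i=6,7.$$
The coefficient of $\mu_k$ is a negative constant. Hence, in both steps,
$$-\Delta s_6=\Theta(\mu),\qquad-\Delta x_7=\Theta(\sqrt\mu),\qquad\Delta x_6=\Theta(\sqrt\mu).\tag{5.5}$$

*Granularity.* By F2 and (5.5), in both steps $\Delta x_6$, $\Delta x_7$ and $\chi$ are multiples of a common power of two $h=\Theta(\varepsilon\sqrt\mu)$. Note that $\mu=o(h)$.

The number $t_6=\mathrm{fl}(x_6+x_7)-3$ is a multiple of $4u$ and is $O(\mu+u)$. The remaining rounding errors in forming $\hat\xi_6$, $\Delta s_6$ and $s_6^+$ are $O(u(\mu+u))$. By (5.4),
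$$s_6^+=t_6+\chi+o(\mu).\tag{5.6}$$
Passing to a subsequence, either $\mu=o(u)$ or $u=O(\mu)$.

If $\mu=o(u)$, then (5.6) gives $t_6+\chi=\Theta(\mu)$. This number is a multiple of $\min\{h,4u\}$, while $\mu=o(\min\{h,4u\})$. This is a contradiction.

If $u=O(\mu)$, then $\chi=o(h)$, so $\chi=0$ in both steps, and eventually $h\ge4u$. The updates of $x_6$ and $x_7$ are then exact. Indeed, $x_6+\Delta x_6$ is a multiple of $4u$ in $[2,4)$, and $x_7+\Delta x_7\in(0,x_7)$ is a multiple of the spacing of $\mathbb F_u$ at $x_7$.

So $x_6+x_7$, and with it $t_6$, is the same at iterations $L-2$ and $L-1$. Now (5.6) gives $s_6^L=s_6^{L-1}+o(\mu)$, contrary to (5.5). □

The runs of Theorem 4.2 on (5.3) satisfy these hypotheses for small $\mu_0$, with $\gamma=3/4$, $\theta=5/8$ and $\rho=1-1/(8\sqrt7)$. In that case $\rho(\sigma+\eta)<0.88<\sigma-\eta$. Thus the threshold $\varepsilon^2$ and the error $O(\varepsilon)$ in Remark 1 are both sharp, however small $u$ is.

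### 5.3. The threshold $\varepsilon$

The last example shows that uniqueness is needed to lower the threshold of Theorem 4.2 below order $\varepsilon$. It concerns one iterate, and we do not claim that every run meets such a point.

**PROPOSITION 5.6.** *Let $m=0$, $H=\begin{bmatrix}1&1\\1&1\end{bmatrix}$ and $c=-(15,15)$, so that the solution set is a segment. For all $u\le\varepsilon\le2^{-10}$ there is a floating-point iterate in $\mathcal N_2(12)$, with $0.46\varepsilon\le\mu\le\varepsilon/2$, at which no $\Delta x\in\mathbb F_\varepsilon^2$ passes (2.6) for any $\sigma\in[\frac12,\frac9{10}]$ and $\eta\le\frac1{100}$.*

*Proof.* Let $\tau=\varepsilon/16$. Put $\tau'=\tau$ if $\tau\ge16u$, and $\tau'=0$ otherwise. Take
$$x=(8,7+\tau'),\qquad s=(\tau,\tau).$$
Then (2.2) is exact, $\hat\xi=(\tau'-\tau)e$, and $\mu=\tau\bar x$ with $\bar x=(15+\tau')/2$. Moreover $\|\xi\|\le8\sqrt2\,u$ and $\|VWe-\mu e\|\le\tau/\sqrt2$, so the iterate lies in $\mathcal N_2(12)$.

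Suppose that $\Delta x$ passes (2.6). Put $\chi=\Delta x_1+\Delta x_2$. Both entries of $\Delta s$ equal $\mathrm{fl}(\mathrm{fl}(\chi)+\tau'-\tau)$. With $\lambda=1+\Delta s_1/\tau$, the definition of $R$ reads
$$\Delta x_i=\sigma\bar x-\lambda x_i+R_i/\tau,\qquad|R_i|/\tau\le\eta\bar x.\tag{5.7}$$
Adding the two equations gives $|\lambda-\sigma+\chi/(2\bar x)|\le\eta$. By F3, $\chi\ge2\tau$ would imply $\lambda\ge2$, and $\chi\le-\tau$ would imply $\lambda\le0$. Both violate this inequality.

Hence $|\chi|<2\tau=\varepsilon/8$ and $|\lambda-\sigma|\le0.011$. Also $\chi\ne0$, since otherwise $\lambda\in\{0,1\}$.

Subtracting the equations in (5.7) gives
$$|\Delta x_1-\Delta x_2|\ge(1-\tau')\lambda-2\eta\bar x\ge0.3.$$
Thus $|\Delta x_i|\ge1/8$ for $i=1,2$. By F2, $\chi$ is a multiple of $\varepsilon/8$, which contradicts $0<|\chi|<\varepsilon/8$. □

### 5.4. Comparison with the reported step behavior

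Table 5.1 of [12] lists block-wise steplengths $1$, $1$, $0.97$ and $6.6\cdot10^{-3}$ at
$$\mu=1.6\cdot10^{-17},\quad3.5\cdot10^{-21},\quad1.2\cdot10^{-26},\quad2.6\cdot10^{-30}.$$
In double precision, $u\approx1.1\cdot10^{-16}$ and $u^2\approx1.2\cdot10^{-32}$, so the damping appears much nearer to $u^2$ than to $u$. The blocking entry in the last row is $\Delta s_i=-1.2622\cdot10^{-28}$. It agrees with $-5\cdot2^{-95}$ in all printed digits. So short a significand is what the cancellation in Lemma 5.3 produces.

That experiment uses a regularized problem in standard form and partial pivoting, so it is not formally covered by our theorems. We regard it as consistent evidence only.

## 6. Conclusions

For a solver that is backward stable after row scaling, block-wise recovery admits unit steps down to gaps of order $\varepsilon u$ in class I. With short steps, it does so down to order $\varepsilon^2$ in class II and order $\varepsilon$ in class III. Under the conditions of Section 5, none of these levels can be improved by changing the solver, because the obstruction lies in the format in which the step is stored.

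In a single precision, the sharp threshold for problems with a unique solution is therefore $u^2$. This is low enough to give an error $O(u)$ even when strict complementarity fails. We have not tracked how the constants depend on the dimension and the conditioning of the problem.
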